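\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}

\def\eps{\epsilon}
\def\tM{\widetilde{M}}
\def\E{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\Mmax{M_{\rm max}}
\def\diag{{\rm diag}}

\begin{document}

\title{{\sc Rank Estimation}: A Short Proof of Correctness\\ for Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the rank $r$ of a matrix can be read off from a random sample of its entries.
Keshavan and Oh showed that, for a well-conditioned incoherent matrix, a test on the singular
values of the trimmed sample succeeds with $O(r)$ observations per row.
Their proof rests on a spectral bound of Friedman--Kahn--Szemer\'edi and Feige--Ofek type.
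We give a short elementary proof of the result, including the spectral bound.
It uses one Chernoff inequality, two union bounds and two geometric series,
and needs neither a case analysis of heavy couples nor a factorization theorem.
We also supply a term that is missing from the explicit sample size in the original proof.
\end{abstract}

%============================================================
\section{Introduction}

This paper concerns the problem of finding the rank of an $m\times n$ matrix $M$ when only a few of
its entries are visible. The question comes up in collaborative filtering and in other uses of matrix
completion, since many reconstruction algorithms take the rank as an input. For the {\sc OptSpace}
algorithm, Keshavan and Oh \cite{KO09} answered it with a procedure called {\sc Rank Estimation}.
Their theorem \cite[Proposition 3.1]{KO09} says that the procedure is correct with high probability once
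the average number of observations per row exceeds a constant multiple of the rank.
This number may stay bounded as the matrix grows, which is what makes the result difficult.

\subsection{Prior and related work}

The proof in \cite{KO09} is a brief calculation from a lemma of Keshavan, Montanari and Oh \cite{KMO10}:
after trimming, the observed matrix is close in operator norm to a multiple of $M$.
Nearly all the work lies in that lemma, which is proved by the method of Kahn and Szemer\'edi
\cite{FKS89} as developed by Feige and Ofek \cite{FO05}. One passes to a net of test vectors $x,y$ and
calls a couple $(i,j)$ light or heavy according to the size of $|x_iy_j|$. Light couples are handled by
concentration, uniformly over the possible trimmed sets. Heavy couples require a discrepancy estimate
for the sampling graph, followed by a summation over pairs of dyadic levels that splits into several cases.
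Tikhomirov \cite{Tik26} gives a recent account of the method. Zhou and Zhu \cite{ZZ26} obtain sharp bounds
for tensors by keeping the light--heavy split and treating the heavy terms jointly.

Le, Levina and Vershynin \cite{LLV17} found another route for adjacency matrices, which allows more general
regularizations. It combines Grothendieck--Pietsch factorization with an iterative decomposition of the graph.
Moment bounds such as \cite{BvH16} concern the untrimmed matrix, and give the required order when the degrees
are at least logarithmic.

Several of our ingredients are borrowed. Rounding test vectors to powers of two, and bounding distant
levels by the maximum degree, are steps in the work of Bilu and Linial \cite{BL06}. The cutoff at the square root of the
degree is already one of the cases in \cite{FKS89,FO05}. Closest to our argument are the studies of random
lifts by Addario-Berry and Griffiths \cite{AG10} and by Agarwal, Chandrasekaran, Kolla and Madan \cite{ACKM13}.
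They start from such reductions and avoid a logarithmic loss by treating several levels in one union bound.
Trading the small number of sparse vectors against their weaker concentration is also a familiar
idea; see \cite{Ver11}. Our use of Maclaurin's inequality for a sample of fixed size follows a standard
argument that appears, for instance, in \cite{ZZ26}.

\subsection{Contributions and outline}

Our contribution is a simpler proof of the spectral bound, and with it of the theorem. A single estimate,
Lemma \ref{lem:scale}, replaces the light couples, the discrepancy estimate and the case analysis.
It bounds the contribution of one scale of an integer test vector $u$ by a term linear in $u$ plus a term cubic in $u$.
The form being estimated is quadratic, so each of the two terms sums over the scales as a geometric series.
Apart from elementary probability, we quote only the inequalities of Maclaurin and Weyl.

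Section \ref{sec:model} sets up the model, and Section \ref{sec:alg} describes the procedure and states the theorem.
Section \ref{sec:examples} gives examples that explain its hypotheses.
Appendices \ref{app:rank} and \ref{app:norm} contain the whole proof.

%============================================================
\section{The model definition}\label{sec:model}

Let $M$ be a real $m\times n$ matrix of rank $r\ge1$. Transposing if necessary, assume that
$\alpha\equiv m/n\ge1$. Write the singular values of $M$ as $\sqrt{mn}\,\Sigma_i$, where
$\Sigma_1\ge\dots\ge\Sigma_r>0$ and $\Sigma_i=0$ for $i>r$. Put
\[
\kappa=\frac{\Sigma_1}{\Sigma_r}\,,\qquad \Mmax=\max_{i,j}|M_{ij}|\,,\qquad
\mu=\frac{\Mmax}{\Sigma_1\sqrt r}\,,\qquad \zeta=\mu\,\alpha^{1/4}\,.
\]
Thus $\kappa$ is the condition number, and $\mu$ is the incoherence parameter in assumption A2 of \cite{KMO10}.

The set $E$ of observed positions is uniformly random given its size $|E|\ge1$.
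This covers the model in which entries are observed independently with equal probability, by conditioning on $|E|$.
For a set $G$ of positions, $\cP_G(M)$ agrees with $M$ on $G$ and vanishes elsewhere. Define
\[
M^E=\cP_E(M)\,,\qquad \eps=\frac{|E|}{\sqrt{mn}}\,,\qquad p=\frac{|E|}{mn}\,,\qquad N=m+n\,,\qquad d=pN\,.
\]
Note that $d\le2\eps\sqrt\alpha$ and that $pM$ has singular values $\eps\Sigma_i$.
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix,
$\|\cdot\|_1$ for the $\ell_1$ norm, and $\|\cdot\|_F$ for the Frobenius norm.

%============================================================
\section{Algorithm}\label{sec:alg}

We recall the two steps of the procedure of \cite{KO09}.

\subsection{Trimming}

A row is \emph{trimmed} if it holds more than $2|E|/m=2pn$ observed positions, and a column is trimmed if it
holds more than $2|E|/n=2pm$. The other rows and columns are \emph{kept}.
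Let $T$ be the set of all positions, observed or not, that lie in a trimmed row or column.
The trimmed matrix is $\tM^E=\cP_{E\setminus T}(M)$.

\subsection{Estimating the rank}

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $\tM^E$, and let $\sigma_{n+1}=0$. For $1\le i\le n$ set
\[
R(i)=\frac{\sigma_{i+1}+\sigma_1\sqrt{i/\eps}}{\sigma_i}\,,
\]
with $R(i)=\infty$ when $\sigma_i=0$.

\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\sc Rank Estimation} \cite{KO09}}\\
\hline
\multicolumn{2}{l}{{\bf Input:} $\tM^E$ and $\eps$}\\
\multicolumn{2}{l}{{\bf Output:} an estimate $\hat r$ of the rank}\\
1: & Evaluate $R(1),\dots,R(n)$;\\
2: & Return an index $\hat r$ at which $R$ is smallest.\\
\hline
\end{tabular}
\end{center}

The cost $R(i)$ is small only if $\sigma_i$ is large and the spectrum drops right after it.
The next statement, proved in Appendix \ref{app:rank}, shows that this singles out $i=r$.

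\begin{propo}\label{pro:rank}
There is a numerical constant $C$ such that, if
\begin{equation}\label{eq:threshold}
\eps>C\,r\,\max\{\kappa^4,\ \kappa^4\zeta^2,\ \kappa^2\zeta^4\}\,,
\end{equation}
then $r$ is the unique minimizer of $R$ with probability at least $1-(m+n)^{-3}$.
In particular, for bounded $\mu$ and $\alpha$, the condition $\eps>C(\kappa)\,r$ suffices, with $C(\kappa)=O(\kappa^4)$.
\end{propo}

The last sentence is Proposition 3.1 of \cite{KO09}. The dependence on $\mu$ and $\alpha$ is implicit
in the statement given there, but explicit in its proof, which ends with the condition
\begin{equation}\label{eq:old}
\eps>C\,r\,\max\{\kappa^4,\ \xi^2,\ \kappa^2\xi^4\}\,,\qquad \xi=\mu\sqrt\alpha\ \ge\ \zeta\,.
\end{equation}
Up to the value of $C$, condition (\ref{eq:old}) implies (\ref{eq:threshold}) whenever one of $\kappa$, $\xi$ or $\kappa/\xi$
is bounded. (For bounded $\kappa$ this is the setting of the original proposition.)
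We show next that the dependence on $\mu$ and $\alpha$ cannot be dropped, and that
(\ref{eq:old}) with a numerical constant is not sufficient in general.

%============================================================
\section{Results with explicitly constructed matrices}\label{sec:examples}

Nothing in this section is used in the proof of Proposition \ref{pro:rank}.

\subsection{Coherent matrices and tall matrices}

The $n\times n$ matrices $\diag(1,0,0,\dots,0)$ and $\diag(1,1,0,\dots,0)$ both have $\kappa=1$.
They yield the same observations unless $(2,2)\in E$, which has probability $\eps/n$.
So for bounded $\eps$ no procedure finds both ranks with high probability, and an incoherence assumption is necessary.
As for the aspect ratio, if $\sqrt\alpha>2\eps$ then $2|E|/m<1$, and $\tM^E=0$ whatever $M$ is.

\subsection{Ill-conditioned matrices}

Fix a large integer $L$, let $m=n\to\infty$ through multiples of $2L^2$, and put $a=n/L^2$.
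Let $M$ vanish outside two blocks of size $a\times(n/2)$ that share no row or column.
Its entries equal $1$ on the first block and $L^{-2}$ on the second.
Then $r=2$, $\Sigma_1=1/(\sqrt2L)$, $\kappa=L^2$ and $\xi=\zeta=L$.
For any given $C$, the choice $\eps=L^9$ satisfies (\ref{eq:old}) once $L$ is large.

The following statements hold with probability tending to one. By Lemma \ref{lem:norm} and Weyl's inequality,
\[
\sigma_1=L^8/\sqrt2+O(L^{9/2})\,,\qquad \sigma_2=L^6/\sqrt2+O(L^{9/2})\,.
\]
The number of observations in the first block has mean $\eps a/2$ and no larger variance, so it is at least $\eps a/3$.
By (\ref{eq:trim}) below, trimming removes at most $192L^2a\le\eps a/12$ of them. Since $\tM^E$ has rank at most $2a$,
\[
\eps a/4\ \le\ \|\tM^E\|_F^2\ \le\ 2\sigma_1^2+2a\sigma_3^2\,.
\]
As $a\to\infty$ with $L$ fixed, this gives $\sigma_3\ge\sqrt\eps/3$. Hence $R(2)\ge\sigma_3/\sigma_2\ge L^{-3/2}/3$, whereas
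$R(1)=O(L^{-2})$, and the procedure does not return the rank.
The middle term of (\ref{eq:threshold}) therefore cannot be omitted.

%============================================================
\appendix
\section{Proof of Proposition \ref{pro:rank}}\label{app:rank}

The key fact is the following form of the spectral bound of \cite{KMO10}. We prove it from scratch in Appendix \ref{app:norm}.

\begin{lemma}\label{lem:norm}
With probability at least $1-N^{-3}$, we have $\|\tM^E-pM\|\le500\,\Mmax\sqrt d$.
\end{lemma}

Rescaling $M$ does not change $R$, so assume that $\eps\Sigma_1=1$. Put $\tau=\sqrt{r/\eps}$ and $b=750\,\zeta$.
Weyl's inequality \cite{Bha97} states that the $i$th singular values of two matrices differ by at most the
operator norm of their difference. On the event of the lemma, it gives
\[
|\sigma_i-\eps\Sigma_i|\le750\,\Mmax\,\alpha^{1/4}\sqrt\eps=b\tau\qquad\text{for all }i\,.
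\]
Condition (\ref{eq:threshold}) reads $1/\tau>\sqrt C\max\{\kappa^2,\kappa^2\zeta,\kappa\zeta^2\}$. For $C$ large enough, it implies
\begin{equation}\label{eq:small}
\tau\kappa\,(2b+3)(2b+3\kappa)<1\,.
\end{equation}
In particular $b\tau<1/(2\kappa)$. Thus $1/2\le\sigma_1\le3/2$, $\sigma_r\ge1/(2\kappa)$, and $\sigma_i\le b\tau$ for $i>r$. It follows that
\begin{align*}
R(r)&\le 2\kappa\,(b\tau+3\tau/2)<1/(2b+3\kappa) &&\text{by (\ref{eq:small}),}\\
R(i)&\ge\sigma_r/\sigma_1\ge1/(3\kappa) &&\text{for } i<r\,,\\
R(i)&\ge\sigma_1\tau/\sigma_i\ge1/(2b) &&\text{for } i>r\,.
\end{align*}
So $R(r)$ is strictly the smallest value. \qed

%============================================================
\section{Proof of Lemma \ref{lem:norm}}\label{app:norm}

Rescale so that $\Mmax=1$. Let $A_{ij}$ be the indicator of $(i,j)\in E$, and let $W=M^E-pM$, so that
$W_{ij}=(A_{ij}-p)M_{ij}$. Label the rows by $i\in\{1,\dots,m\}$ and the columns by $j\in\{m+1,\dots,N\}$.
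A pair of test vectors is then a single vector in $\R^N$.

\subsection{A Chernoff inequality}

For fixed numbers $t_{ij}\in[-1,1]$, $\theta\ge e$ and $s>0$, we claim that
\begin{equation}\label{eq:tail}
\prob\Big\{\sum_{i,j}(A_{ij}-p)\,t_{ij}>\theta p\sum_{i,j}t_{ij}^2+s\Big\}\le\theta^{-s}\,.
\end{equation}
Maclaurin's inequality \cite{HLP52} states that, for a finite list of positive numbers, the average product of $K$ of them,
chosen without replacement, is at most the $K$th power of their mean. Therefore
\[
\E\prod_{(i,j)\in E}\theta^{t_{ij}}\le\Big(\frac1{mn}\sum_{i,j}\theta^{t_{ij}}\Big)^{|E|}
\le\exp\Big(p\sum_{i,j}(\theta^{t_{ij}}-1)\Big)\,.
\]
The exponential series gives $\theta^t-1\le t\log\theta+\theta t^2$ for $|t|\le1$. Hence
\[
\E\,\theta^{\sum(A_{ij}-p)t_{ij}}\le e^{\theta p\sum t_{ij}^2}\le\theta^{\,\theta p\sum t_{ij}^2}\,,
\]
and (\ref{eq:tail}) follows from Markov's inequality.

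\subsection{One scale}

For an integer vector $u\in\Z^N$, define
\[
B(u)=\big\{(i,j):\ \min(|u_i|,|u_j|)=1,\ \ \max(|u_i|,|u_j|)\le\sqrt d\,\big\}\,,\qquad
Q(u)=\sum_{(i,j)\in B(u)}W_{ij}u_iu_j\,.
\]

\begin{lemma}\label{lem:scale}
With probability at least $1-N^{-3}/2$, every $u\in\Z^N$ with $\|u\|^2\le3N$ satisfies
\begin{equation}\label{eq:scale}
Q(u)\le\sqrt d\,\Big(10\,\|u\|_1+\frac{5\,\|u\|^3}{\sqrt N}\Big)\,.
\end{equation}
\end{lemma}

\begin{proof}
Fix $u\ne0$ and let $k=\|u\|_1$. Since $u$ is an integer vector, $1\le k\le\|u\|^2\le3N$.
Put $t_{ij}=M_{ij}u_iu_j/\sqrt d$ on $B(u)$ and $t_{ij}=0$ elsewhere, so that $|t_{ij}|\le1$.
Each pair in $B(u)$ uses a coordinate equal to $\pm1$, and $u$ has at most $k$ such coordinates.
Hence $\sum t_{ij}^2\le k\|u\|^2/d$. Choose $\theta=5\sqrt{N/k}>e$ and $s=10k$. As $p/d=1/N$,
\[
\theta p\sum_{i,j}t_{ij}^2\le\frac{5\sqrt k\,\|u\|^2}{\sqrt N}\le\frac{5\,\|u\|^3}{\sqrt N}\,.
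\]
By (\ref{eq:tail}), inequality (\ref{eq:scale}) fails for this $u$ with probability at most $\theta^{-10k}$.

An integer vector of $\ell_1$ norm $k$ is the sum of a multiset of $k$ signed coordinate vectors.
The number of such vectors is thus at most $\binom{2N+k-1}{k}\le(5eN/k)^k\le\theta^{2k}$.
Since $\theta^{-8k}=(k/25N)^{4k}$, the total failure probability is at most
\[
\sum_{k=1}^{3N}\Big(\frac{k}{25N}\Big)^{4k}\le\frac{3N}{(25N)^4}\le\frac1{2N^3}\,,
\]
where we used that the terms decrease for $k\le25N/e$.
\end{proof}

\subsection{Summing over the scales}

Let $W'$ be $W$ with its entries in $T$ set to zero. We show that, on the event of Lemma \ref{lem:scale},
\begin{equation}\label{eq:kept}
\|W'\|\le484\sqrt d\,.
\end{equation}
This step is deterministic. We may assume that $W'\neq0$.

\paragraph{Rounding.}
Form $z\in\R^N$ from a top pair of singular vectors of $W'$, each scaled to have squared norm $N/4$.
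It vanishes on the trimmed rows and columns, and $\sum W_{ij}z_iz_j=N\|W'\|/4$.
For each kept coordinate $v$ in turn, let $h$ be the least of $1,2,4,\dots$ with $h\ge|z_v|$.
The sum is affine in $z_v$, so we can replace $z_v$ by one of $\pm h$ without decreasing it.
Because $h^2\le1+4z_v^2$, the final vector satisfies
\[
\|z\|^2\le3N\,,\qquad \frac N4\,\|W'\|\le\sum_{i,j\ {\rm kept}}W_{ij}z_iz_j\,.
\]
Call a pair of kept indices \emph{balanced} if $\max(|z_i|,|z_j|)\le\sqrt d\,\min(|z_i|,|z_j|)$.

\paragraph{Unbalanced pairs.}
These satisfy $|z_iz_j|\le(z_i^2+z_j^2)/\sqrt d$. Along a kept row, $\sum_j|W_{ij}|\le2pn+pn\le3d$,
and the same bound $3d$ holds along a kept column.
So the unbalanced pairs contribute at most $3\sqrt d\,\|z\|^2\le9N\sqrt d$.

\paragraph{Balanced pairs.}
For $h=1,2,4,\dots$, define $u^h\in\Z^N$ by $u^h_v=z_v/h$ if $|z_v|\ge h$, and $u^h_v=0$ otherwise.
The balanced pairs with $\min(|z_i|,|z_j|)=h$ form exactly the set $B(u^h)$, and they contribute $h^2Q(u^h)$.
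Since $\|u^h\|\le\|z\|/h$, inequality (\ref{eq:scale}) applies to every $u^h$. Its two terms give geometric series:
\[
\sum_hh^2\|u^h\|_1=\sum_v|z_v|\sum_{h\le|z_v|}h\le2\|z\|^2\,,\qquad
\sum_hh^2\|u^h\|^3\le\|z\|^3\sum_h\frac1h=2\|z\|^3\,.
\]
So the balanced pairs contribute at most $\sqrt d\,\big(20\|z\|^2+10\|z\|^3/\sqrt N\big)\le112N\sqrt d$.
Adding the two contributions gives $\|W'\|\le4(9+112)\sqrt d$, which is (\ref{eq:kept}).

\subsection{The trimmed positions}

For a rectangle $G=I\times J$ of positions, apply (\ref{eq:tail}) with $\theta=3$, $s=2N$, and $t_{ij}$ equal to $1/6$ on $G$
and $0$ elsewhere. There are at most $2^N$ rectangles. Except with probability at most $(2/9)^N\le N^{-3}/2$, all of them satisfy
\[
|E\cap G|\le\tfrac32\,p|G|+12N\,.
\]
The positions in trimmed rows form a rectangle with $|E\cap G|\ge2p|G|$. This forces $p|G|\le24N$, and then $|E\cap G|\le48N$.
The same applies to the trimmed columns, so
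\begin{equation}\label{eq:trim}
p|T|\le48N\,,\qquad|E\cap T|\le96N\,.
\end{equation}
Finally, $\tM^E-pM=W'-p\,\cP_T(M)$, and $\|p\,\cP_T(M)\|_F\le p\sqrt{|T|}\le\sqrt{48d}$.
Together with (\ref{eq:kept}), this gives $\|\tM^E-pM\|\le491\sqrt d$ with probability at least $1-N^{-3}$. \qed

%============================================================
\end{document}
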